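# On the Limiting Behaviour of Schubert's Matrices for Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian approximations of Schubert's method with unit steps need not converge, even on a tridiagonal linear system of order eight. For suitable linear systems and specially chosen starting data, entries of the error matrix follow, up to scaling and in logarithmic time, any prescribed bounded solution of a polynomial differential equation. Their possible sets of limit points are exactly the nonempty compact connected sets.

**1. Introduction.** Let $F(x)=0$ be a system of $n$ equations in $n$ unknowns. Write $S_j$ for the orthogonal projection onto the coordinates that occur in the $j$th equation, and $u_j$ for the $j$th column of the identity. With unit steps, Schubert's sparse version [14] of Broyden's method [4] is

$$x_{k+1}=x_k+p_k,\qquad B_kp_k=-F(x_k), \tag{1.1}$$

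$$B_{k+1}=B_k+\sum_{j=1}^n u_ju_j^TF(x_{k+1})\frac{(S_jp_k)^T}{\|S_jp_k\|^2}, \tag{1.2}$$

where terms with $S_jp_k=0$ are omitted. Local convergence is due to Broyden [5], and Q-superlinear convergence to Lam [8] and Marwil [12]. For a linear system with matrix $A$, Lam's argument rests on the decrease of the Frobenius norm of $B_k-A$ at each update. It shows that the $B_k$ are bounded and that $B_{k+1}-B_k\to0$. We ask whether anything more restricts their limiting behaviour.

Without sparsity the question does not arise, since Gay [6] proved that Broyden's method solves a linear system within $2n$ steps. For nonlinear problems, Broyden's matrices are known to converge when the steps are uniformly linearly independent [13], when all equations but one are linear and have exact rows in $B_0$ [10], and at certain singular roots [11]. Ge and Powell [7] and Stoer [16] proved convergence of the matrices for the DFP, BFGS and related methods. A survey is given in [11]. For (1.2) on a general linear system we know of no earlier result in either direction.

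In this note we give a tridiagonal integer matrix of order eight for which the $B_k$ can circle a closed curve forever (Theorem 2.3). We then show that, on suitable linear systems with at most three nonzero entries in a row, entries of $B_k-A$ can trace a scaled copy of any bounded solution of a polynomial differential equation, with time proportional to $\log k$ (Theorem 2.4). This leads to a characterization of their sets of limit points (Theorem 2.6). All the examples satisfy Lam's hypothesis, so the iterates converge Q-superlinearly. The starting data are specially chosen, the matrices are reducible, and the arithmetic is exact. Nothing is claimed about typical starting data.

Counterexamples for quasi-Newton methods are often made by prescribing a trajectory and fitting a nonlinear function to it. An instance is [9], where DFP iterates wind around a circle through angles that are square summable but not summable. Our increments have the same property, but a linear system leaves no function to fit. Instead, small subsystems with error ratios of order $1/k$ drive the other rows, which we connect like the integrators of a differential analyzer [15]. We also use the reduction of polynomial equations to Lotka–Volterra form [3], which was applied to learning dynamics in [1], and the universal equation of Bournez and Pouly [2].

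**2. Main Results.** After a translation we may take $F(x)=Ax$, with $A$ nonsingular. The sparsity pattern is exactly the set of nonzero entries of $A$, and $B_0$ vanishes outside it. Put $E_k=B_k-A$. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

Fix a row. Let $a$, $r_k$ and $z_k$ be that row of $A$, that row of $E_k$, and $x_k$, each restricted to the variables occurring in the row and written as a column. With $v_k=z_{k+1}-z_k$, equations (1.1) and (1.2) become

$$a^Tz_{k+1}=-r_k^Tv_k,\qquad r_{k+1}=r_k-\frac{r_k^Tv_k}{\|v_k\|^2}\,v_k. \tag{2.1}$$

We call the row *exact* if $r_k=0$ and $a^Tz_k=0$ for all $k$. It then satisfies (2.1) trivially. Since $r_{k+1}$ is an orthogonal projection of $r_k$,

$$\|E_{k+1}-E_k\|_F^2=\|E_k\|_F^2-\|E_{k+1}\|_F^2. \tag{2.2}$$

A *run* is an infinite sequence generated by (1.1) and (1.2) in which every $x_k$ is nonzero and every $B_k$ is nonsingular. It is a *$\delta$-run* if $\|x_0\|<\delta$ and $\|E_0\|_F<\delta$. In constructing one we may assume $\delta\|A^{-1}\|_F<1$, which gives the hypothesis of [8, Theorem 2.1]. By (2.2) the $B_k$ are then automatically nonsingular, so it suffices to solve (2.1) for every row.

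We shall solve such recurrences backwards. If $C_k$, $k\ge K$, are nonempty compact sets and $\Psi_k:C_{k+1}\to C_k$ are continuous, then some sequence $y_k\in C_k$ satisfies $y_k=\Psi_k(y_{k+1})$. To see this, iterate down from $C_m$ and let $m\to\infty$ along a diagonal subsequence. The required inclusions will come from the inequality

$$(1+L/k)(k+1)^{-\mu}+o(k^{-1-\mu})\le k^{-\mu}, \tag{2.3}$$

which holds for large $k$ whenever $\mu>L\ge0$.

We begin with the driving subsystem. Let

$$A_0=\begin{pmatrix}1&2&0\\1&2&3\\0&-1&1\end{pmatrix},\qquad(\omega_0,\omega_1,\omega_2,\omega_3)=(1,2,1,-2),$$

and extend $\omega_j$ with period four. Note that $\det A_0=3$.

LEMMA 2.1. *There is a matrix $E_*$ with the following property. For every $\kappa>0$ there are nonzero numbers $\sigma_k$ with*

$$\sigma_{k+1}/\sigma_k=\kappa/k+O(k^{-3/2})$$

*such that, for each $m=0,1,2,3$, the equations* (2.1) *for $A_0$ have a solution, defined for large $k$, with*

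$$x_k=\sigma_k\{\omega_{k+m}(1,1,1)^T+O(k^{-1/2})\},\qquad E_k\to\kappa E_*.$$

*Proof.* Put $\ell_1(\xi)=\xi+2$ and $\ell_2(\xi)=\xi+5$. We take the third row exact and $x_k=s_k(\xi_k,1,1)^T$, and we take the first two rows of $E_k$ to be

$$\lambda_k\ell_1(\xi_{k+1})\,(1,-\theta_{k-1},0),\qquad \lambda_k\ell_2(\xi_{k+1})\,(1,-\tfrac12\theta_{k-1},-\tfrac12\theta_{k-1}).$$

With $d_k=\theta_k-\theta_{k-1}$ and $e_k=\xi_{k+1}-\xi_k$, we require

$$\theta_k=\xi_k-\lambda_kd_ke_k,\qquad \frac{s_{k+1}}{s_k}=\frac{\lambda_kd_k}{1+\lambda_kd_k}, \tag{2.4}$$

$$\lambda_{k+1}\ell_j(\xi_{k+2})=\lambda_k\ell_j(\xi_{k+1})\Big(1-\frac{d_k\theta_k}{\theta_k^2+j}\Big),\qquad j=1,2. \tag{2.5}$$

These relations imply (2.1). Indeed, (2.4) gives

$$p_k=(s_{k+1}-s_k)(\theta_k,1,1)^T,\qquad s_{k+1}=-\lambda_kd_k(s_{k+1}-s_k),$$

and the second identity, multiplied by $\ell_j(\xi_{k+1})$, is the first equation of (2.1). Relation (2.5) is the first component of the second equation. The other components follow because the projected row is orthogonal to $p_k$ and, for $j=2$, has its last two entries equal.

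Fix $\lambda_*>0$. Near the point $(1,1,1,\lambda_*)$, relations (2.4) and (2.5) define an analytic map $\Phi$ that advances the state $(\theta_{k-1},\xi_k,\xi_{k+1},\lambda_k)$ by one step. The states $(\theta,\theta,\theta,\lambda)$ are fixed, and they form the surface $d=e=0$. To first order at such a state, (2.4) and the quotient of the two equations (2.5) give

$$d_{k+1}=e_k,\qquad e_{k+1}=-c(\theta)d_k,\qquad c(\theta)=\frac{\theta(\theta+2)(\theta+5)}{3(\theta^2+1)(\theta^2+2)}.$$

Here $c(1)=1$ and $c'(1)=-1/6$.

Let $n_j$ be the logarithm of the norm of row $j$ of $E_k$. In one step it changes by

$$\frac12\log\Big(1-\frac{j\,d_k^2}{(\theta_{k-1}^2+j)(\theta_k^2+j)}\Big).$$

To second order at the base point, this is $-d_k^2/8$ for $j=1$ and $-d_k^2/9$ for $j=2$. On the fixed surface,

$$n_1-n_2=\log\frac{\theta+2}{\theta+5}+\frac12\log\frac{\theta^2+1}{\theta^2+2}+\text{const},$$

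which has derivative $1/3$ at $\theta=1$. Let $w$ and $l$ be $(n_2-n_1)/2$ and $n_1$, less their values at the base point. Then $y=(d,e,w,l)$ is a system of local coordinates, and $c=1+w+O(w^2)$ on the fixed surface. Hence

$$\Phi(y)=\Big(e+Q_1,\ -(1+w)d+Q_2,\ w+\frac{d^2}{144},\ l-\frac{d^2}{8}\Big)+O(\|y\|^3),$$

where $Q_1$ and $Q_2$ are quadratic forms in $(d,e)$. The linear part $Ry=(e,-d,w,l)$ is orthogonal, and $R^4=I$.

We use the normal form of Takens [17]. For any integer $\mu\ge3$, an analytic change of coordinates tangent to the identity brings $\Phi$ to the form

$$\Phi=R\circ\exp X+O(\|y\|^{\mu+2}). \tag{2.6}$$

Here $X=X_2+\dots+X_{\mu+1}$ is a sum of homogeneous polynomial vector fields commuting with $R$, and $\exp X$ is its time-one map. The field $X_2$ is the average of the quadratic part of $R^{-1}\Phi$ under conjugation by the powers of $R$. (One removes the terms of average zero degree by degree, and then takes the formal logarithm.) The terms $Q_1,Q_2$ average to zero, so

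$$X_2(y)=\Big(\frac{wd}{2},\ \frac{we}{2},\ \frac{d^2+e^2}{288},\ -\frac{d^2+e^2}{16}\Big).$$

Let $\bar y=(4\bar e,\bar e,-2,36)$, where $\bar e=24/\sqrt{17}$. Then $X_2(\bar y)=-\bar y$. We now fix $\lambda_*=\kappa/(2\bar e)$.

In $dy/dt=X(y)$, substitute $y=u/t$, $\zeta=1/t$ and $\tau=\log t$. This gives

$$\frac{du}{d\tau}=u+X_2(u)+\zeta X_3(u)+\cdots,\qquad\frac{d\zeta}{d\tau}=-\zeta,$$

with an equilibrium at $(\bar y,0)$. In polar coordinates for $(d,e)$, the linearization $I+X_2'(\bar y)$ has the block $\left(\begin{smallmatrix}0&12\\1/6&1\end{smallmatrix}\right)$ for the radius and $w$, with eigenvalues $2$ and $-1$. The angle and $l$ contribute the eigenvalues $0$ and $1$, and $\zeta$ contributes a second $-1$. The stable manifold is therefore two-dimensional and is not tangent to $\zeta=0$. An orbit on it with $\zeta>0$ gives a solution $y=u(t)/t$ with

$$u(t)=\bar y+O(t^{-1/2}),\qquad u'(t)=O(t^{-3/2}). \tag{2.7}$$

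By (2.6), the points $\tilde y_k=R^{k+m}u(k)/k$ satisfy $\Phi^{-1}(\tilde y_{k+1})=\tilde y_k+O(k^{-\mu-2})$. For large $k$, the map $\Phi^{-1}$ has Lipschitz constant at most $1+L/k$ on the ball $\|y\|\le2\|\bar y\|/k$, where $L$ depends only on $X_2$ and $\bar y$. We may therefore choose $\mu>L$. Let $C_k$ be the closed ball of radius $k^{-\mu}$ about $\tilde y_k$. By (2.3), $\Phi^{-1}$ maps $C_{k+1}$ into $C_k$ for large $k$. Thus $\Phi$ has an orbit $y_k=\tilde y_k+O(k^{-3})$. Along it, $\xi_k=1+O(1/k)$, and $E_k$ tends to $\lambda_*$ times a fixed matrix.

It remains to compare the sequences $s_k$ for the four values of $m$. By (2.4), $s_{k+1}/s_k=\beta(y_k)$, where $\beta$ is analytic and $\beta(y)=\lambda_*d+O(\|y\|^2)$. Put $h_j(t)=t\beta(R^ju(t)/t)$. The first coordinate of $R^j\bar y$ is $2\bar e\,\omega_{j+1}/\omega_j$, and $\beta(\zeta R^ju)/\zeta$ is smooth in $(u,\zeta)$. So (2.7) gives

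$$h_j(t)=\kappa\,\omega_{j+1}/\omega_j+O(t^{-1/2}),\qquad h_j'(t)=O(t^{-3/2}).$$

For large $k$, define nonzero numbers $D_k$ by $D_{k+1}=h_k(k)D_k$. Then

$$\frac{s_{k+1}}{s_k}=\frac{h_{k+m}(k)}{k}\big(1+O(k^{-2})\big)=\frac{D_{k+m+1}}{kD_{k+m}}\big(1+O(k^{-3/2})\big).$$

The product of the error factors converges to a nonzero limit. After multiplying $s_k$ by a constant, which (2.4) permits, we obtain

$$s_k=\frac{\kappa^{-m}D_{k+m}}{(k-1)!}\big(1+O(k^{-1/2})\big)=\frac{D_k}{\omega_k\,(k-1)!}\big(\omega_{k+m}+O(k^{-1/2})\big).$$

The lemma follows with $\sigma_k=D_k/(\omega_k(k-1)!)$. ∎

We next attach further rows to copies of $A_0$. Suppose that the rows of a nonsingular matrix $A$ are of three kinds.

(a) Some rows form *clocks*. These are copies of $A_0$ on disjoint triples of variables, with no other nonzero entries. Each clock is assigned a phase $m\in\{0,1,2,3\}$. We write $q$ for the vector of the third variables of the clocks, and $\bar q_j$ for the corresponding vector of the numbers $\omega_{j+m}$.

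(b) There are $\nu$ *active* rows $a^1,\dots,a^\nu$. They involve only $q$ and variables outside the clocks.

(c) The other rows are *links*. The variables outside the clocks are expressed as linear functions of $q$ and a parameter $\varphi\in R^\nu$, in such a way that all the link equations hold.

The variables of the $i$th active row then form a vector $L_i(q,\varphi)$, linear in $(q,\varphi)$. Since (2.1) is orthogonally invariant, we may write this vector, the row $a^i$ and its error $r^i$ in any orthonormal basis.

Call $r=(r^1,\dots,r^\nu)$ *regular* if the equations $(r^i)^TL_i(q,\varphi)=0$, $1\le i\le\nu$, have a unique solution $\varphi=M(r)q$ for every $q$, and all the vectors

$$W_j^i(r)=L_i(\bar q_j,M(r)\bar q_j)$$

are nonzero. The regular set is open. On it we define smooth vector fields $G_j=(G_j^1,\dots,G_j^\nu)$, of period four in $j$, and their sum:

$$G_j^i=-\frac{(a^i)^TW_{j+1}^i}{\|W_j^i\|^2}\,W_j^i,\qquad G=G_0+G_1+G_2+G_3. \tag{2.8}$$

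LEMMA 2.2. *Suppose $A$ satisfies* (a), (b), (c). *Let $\gamma(\tau)$, $\tau\ge0$, be a solution of $\gamma'=G(\gamma)$ that stays in a compact subset of the regular set. For every $\delta>0$ there are $\rho,\eta>0$ and a $\delta$-run in which the links are exact, the clock rows of $B_k$ converge, and the active rows of $E_k$ equal*

$$\rho\,\gamma(\eta\log k)+O(k^{-1/4}).$$

*In this run, $k\|x_{k+1}\|/\|x_k\|$ lies between positive constants for $k\ge1$.*

*Proof.* Let $\Lambda$ bound the derivatives of the $G_j$ on a compact neighbourhood, within the regular set, of the closure of the orbit. Choose $\eta>0$ with $16\eta\Lambda<1$. For $\rho>0$, run the clocks as in Lemma 2.1 with $\kappa=4\rho\eta$. Their third variables are $\sigma_kq_k$, where $q_k=\bar q_k+O(k^{-1/2})$. Put $b_k=\sigma_{k+1}/\sigma_k$.

We seek the parameter in (c) in the form $\sigma_k\varphi_k$, and the active errors in the form $\rho r_k^i$. The step seen by the $i$th active row is then $-\sigma_kV_k^i$, where

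$$V_k^i=L_i(q_k-b_kq_{k+1},\ \varphi_k-b_k\varphi_{k+1}).$$

Define a map $\Psi_k:(r_{k+1},\varphi_{k+1})\mapsto(r_k,\varphi_k)$ by

$$\begin{aligned}\varphi_k&=b_k\varphi_{k+1}+M(r_{k+1})(q_k-b_kq_{k+1}),\\ r_k^i&=r_{k+1}^i+\frac{b_k}{\rho}\,\frac{(a^i)^TL_i(q_{k+1},\varphi_{k+1})}{\|V_k^i\|^2}\,V_k^i.\end{aligned} \tag{2.9}$$

The first line makes $r_{k+1}^i$ orthogonal to $V_k^i$. The second line then shows that $r_{k+1}^i$ is the projection of $r_k^i$ required in (2.1). Its scalar product with $\rho\sigma_kV_k^i$ is the first equation of (2.1). So it suffices to solve (2.9).

Define fields $H_j$ by $H_0=0$ and $H_{j+1}-H_j=4G_j-G$. They have period four. Put

$$\gamma_k=\gamma(\eta\log k),\qquad\tilde r_k=\gamma_k+\frac\eta kH_k(\gamma_k).$$

Taylor's formula gives

$$\tilde r_k=\tilde r_{k+1}-\frac{4\eta}{k}G_k(\tilde r_{k+1})+O(k^{-2}). \tag{2.10}$$

Let

$$C_k=\{(r,\varphi):\ \|r-\tilde r_k\|\le k^{-1/4},\ \ \|\varphi-M(r)\bar q_k\|\le k^{-1/3}\}.$$

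For large $k$, uniformly for $(r_{k+1},\varphi_{k+1})\in C_{k+1}$,

$$V_k^i=W_k^i(r_{k+1})+O(k^{-1/2}),\qquad L_i(q_{k+1},\varphi_{k+1})=W_{k+1}^i(r_{k+1})+O(k^{-1/3}).$$

Thus $\Psi_k$ is defined and continuous on $C_{k+1}$, and

$$r_k=r_{k+1}-\frac{4\eta}{k}G_k(r_{k+1})+O(k^{-4/3}),\qquad\varphi_k=M(r_k)\bar q_k+O(k^{-1/2}).$$

Subtracting (2.10), we get

$$\|r_k-\tilde r_k\|\le(1+4\eta\Lambda/k)(k+1)^{-1/4}+O(k^{-4/3}).$$

By (2.3), $\Psi_k$ maps $C_{k+1}$ into $C_k$ for large $k$. Hence (2.9) has a solution with $(r_k,\varphi_k)\in C_k$ for all large $k$.

For this solution, $\|x_k\|/|\sigma_k|$ lies between positive constants, so $x_k\to0$ at the stated rate. Also $\limsup\|E_k\|_F$ is at most $\rho$ times a constant independent of $\rho$. Choose $\rho$ small and start the run at a large index. Renumbering from that index changes $\log k$ by only $O(1/k)$. ∎

One active row is enough for divergence.

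THEOREM 2.3. *Let*

$$A=\begin{pmatrix}
1&2&0&0&0&0&0&0\\
1&2&3&0&0&0&0&0\\
0&-1&1&0&0&0&0&0\\
0&0&-1&1&-1&0&0&0\\
0&0&0&1&1&1&0&0\\
0&0&0&0&0&1&-1&0\\
0&0&0&0&0&3&2&1\\
0&0&0&0&0&0&2&1
\end{pmatrix}.$$

*For every $\delta>0$ there is a $\delta$-run with $\|x_{k+1}\|/\|x_k\|=O(1/k)$ and*

$$B_k=\Gamma(\log k)+o(1),$$

*where $\Gamma$ is a continuous, periodic, nonconstant matrix function. In particular, $\{B_k\}$ does not converge.*

*Proof.* Denote the variables by $x^1,\dots,x^8$. The triples $(x^8,x^7,x^6)$ and $(x^1,x^2,x^3)$ carry clocks, to which we give the phases $0$ and $1$ respectively. Row 4 is a link, row 5 is active, and $\det A=18$. For row 5 we use the orthonormal coordinates

$$\Big(x^6,\ \frac{x^4-x^5}{\sqrt2},\ \frac{x^4+x^5}{\sqrt2}\Big)=\Big(x^6,\ \frac{x^3}{\sqrt2},\ \varphi\Big),$$

in which $a=(1,0,\sqrt2)^T$.

Put $c_j=\omega_{j+1}/(\sqrt2\,\omega_j)$, so that $c_{j+2}=-c_j$ and $c_0>c_1>0$. Every $r=(r_1,r_2,r_3)^T$ with $r_3\ne0$ is regular, and $W_j=\omega_jV_j$, where

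$$V_j(r)=\Big(1,\ c_j,\ -\frac{r_1+c_jr_2}{r_3}\Big)^T.$$

Hence

$$G(r)=-\sqrt2\sum_{j=0}^3c_j\,\frac{a^TV_{j+1}(r)}{\|V_j(r)\|^2}\,V_j(r).$$

Since $r^TV_j(r)=0$, the field is tangent to the sphere $\|r\|=\|a\|$ and vanishes at $r=a$.

In an orthonormal basis of the tangent plane at $a$, we have $V_j(a)=(h,c_j)^T$ with $h=\sqrt{3/2}$. Because $a^TV_{j+1}(r)=-(r-a)^TV_{j+1}(r)$, the linearization at $a$ is

$$\sqrt2\sum_{j=0}^3\frac{c_j}{h^2+c_j^2}\begin{pmatrix}h^2&hc_{j+1}\\hc_j&c_jc_{j+1}\end{pmatrix}.$$

Its diagonal entries vanish and its lower left entry is positive. Its upper right entry is

$$2\sqrt2\,hc_0c_1\Big(\frac1{h^2+c_0^2}-\frac1{h^2+c_1^2}\Big)<0.$$

The eigenvalues are therefore nonzero and purely imaginary. So the equilibrium is isolated on the sphere, and nearby orbits turn about it.

Let $J=\operatorname{diag}(1,-1,1)$. We have $Ja=a$ and $V_{j+2}(Jr)=JV_j(r)$, whence $G(Jr)=-JG(r)$. Take $\gamma(0)\ne a$ close to $a$ on the great circle $r_2=0$. After about half a turn the orbit meets this circle again, at a time $T>0$. By uniqueness $\gamma(-\tau)=J\gamma(\tau)$, and so $\gamma(-T)=\gamma(T)$. Thus $\gamma$ is periodic and nonconstant, and Lemma 2.2 gives the run. Since $\log(k+1)-\log k\to0$, every value of $\Gamma$ is a limit point of $\{B_k\}$. ∎

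Rows 3 and 6 are exact, so the run is unchanged if the whole tridiagonal band is taken as the pattern. Adjoining an identity block gives examples of every order $n\ge8$.

We now show that the periodic orbit can be replaced by any bounded orbit of a polynomial vector field, for instance a trajectory of the Lorenz system. Given $N$ positions in a matrix $E$, we write $\Pi E\in R^N$ for the vector of the entries in those positions.

THEOREM 2.4. *Let $P$ be a polynomial vector field on $R^N$, and let $K>0$. There are a nonsingular matrix $A$, with at most three nonzero entries in each row, and $N$ positions in it, with the following property. If $Y'=P(Y)$ and $\|Y(\tau)\|\le K$ for all $\tau\ge0$, then for every $\delta>0$ there are $\rho,\eta>0$ and a $\delta$-run with $\|x_{k+1}\|/\|x_k\|=O(1/k)$ and*

$$\Pi E_k=\rho\,Y(\eta\log k)+O(k^{-1/4}).$$

*Proof.* By rescaling $Y$ we may assume $K=1/2$. We first change the form of the differential equation. Put $X_i=\log(1+Y_i)$ and $X_{N+i}=\log(1-Y_i)$. Then

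$$X_i'=P_i(Y)\exp(-X_i),\qquad X_{N+i}'=-P_i(Y)\exp(-X_{N+i}),\qquad Y_i=\exp(X_i)-1.$$

So each component of $X'$ is a linear combination of finitely many functions $\exp(\alpha^TX)$. Form a finite list $U_1,U_2,\dots$ of affine functions of $X$. Begin it with $U_i=(X_i-X_{N+i})/2$ for $i\le N$, and include $\alpha^TX$ and $\alpha^TX+\log2$ for every $\alpha$ that occurs. The identity

$$\exp U=\tfrac43\sinh(U+\log2)-\tfrac23\sinh U$$

shows that

$$U_i'=\sum_lT_{il}\sinh U_l\quad\text{for all }i,\qquad \tanh U_i=Y_i\quad\text{for }i\le N, \tag{2.11}$$

where the matrix $T$ depends only on $P$. The $U_i$ are continuous functions of $Y$ on the ball $\|Y\|\le1/2$. Choose a constant $C$ larger than all the values of $|\sinh U_i|$ and $|\sum_lT_{il}\sinh U_l|$ on that ball.

Take four clocks, one of each phase. The polynomial $1+2\zeta+\zeta^2-2\zeta^3$ has no zero among the fourth roots of unity, so $\bar q_0,\dots,\bar q_3$ are linearly independent. Hence there are linear forms $f_0,f_1,g_0,g_1$ whose values at these four vectors are, respectively,

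$$(1,0,1,0),\qquad(0,1,0,1),\qquad(1,0,-1,0),\qquad(0,1,0,-1).$$

For each index $i$ of the list and each $\pi\in\{0,1\}$, introduce two triples of variables. Write them as $Qz_{i\pi}$ and $Q\hat z_{i\pi}$, where $Q$ is the orthogonal matrix

$$Q=\frac12\begin{pmatrix}\sqrt2&\sqrt2&0\\1&-1&\sqrt2\\1&-1&-\sqrt2\end{pmatrix}.$$

The third coordinates $\varphi_{i\pi}$ of $z_{i\pi}$ and $\psi_{i\pi}$ of $\hat z_{i\pi}$ together serve as the parameter in (c). Put $\pi'=1-\pi$. Two links for each triple impose

$$\begin{aligned}z_{i\pi}&=\Big(\psi_{i\pi}-\tfrac12\sum_lT_{il}\varphi_{l\pi'}+Cg_{\pi'}(q),\ \ f_\pi(q),\ \ \varphi_{i\pi}\Big)^T,\\ \hat z_{i\pi}&=\big(\varphi_{i\pi}+Cf_\pi(q),\ \ g_{\pi'}(q),\ \ \psi_{i\pi}\big)^T.\end{aligned} \tag{2.12}$$

Each triple also has one active row, equal to $a=(1,0,0)^T$ in these coordinates. In the original variables this row is $Qa$, so its pattern is exactly its triple.

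The resulting square matrix $A$ is nonsingular. Indeed, if $Ax=0$, then the clock variables vanish, and so do the first coordinates in (2.12). The second line gives $\varphi_{i\pi}=0$, and the first then gives $\psi_{i\pi}=0$. Hence $x=0$.

If a link has more than three terms, replace the sum of two of them by a new variable, and add a link defining that variable. This preserves nonsingularity and does not affect the clocks or the active rows. By repeating it we reach at most three nonzero entries in every row.

Now define $\gamma(\tau)$ by assigning to the active rows of $z_{i\pi}$ and $\hat z_{i\pi}$ the errors

$$r^{i\pi}=(0,\ \tanh U_i,\ -\operatorname{sech}U_i)^T,\qquad\hat r^{i\pi}=(0,0,1)^T.$$

The equations defining $M(\gamma)$ have the unique solution $\varphi_{i\pi}=f_\pi(q)\sinh U_i$, $\psi_{i\pi}=0$. By (2.11) and (2.12), the vectors $W_j$ are as follows.

| | $j\equiv\pi \pmod 2$ | $j\equiv\pi' \pmod 2$ |
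|---|---|---|
| row of $z_{i\pi}$ | $(0,\ 1,\ \sinh U_i)^T$ | $(-\tfrac12U_i'\pm C,\ 0,\ 0)^T$ |
| row of $\hat z_{i\pi}$ | $(\sinh U_i+C,\ 0,\ 0)^T$ | $(0,\ \pm1,\ 0)^T$ |

Each sign occurs once in a period. By the choice of $C$ these vectors are nonzero on the whole ball $\|Y\|\le1/2$, so $\gamma$ stays in a compact subset of the regular set.

In (2.8), the terms with $j\equiv\pi'$ vanish, because $a^TW_{j+1}=0$. For the row of $\hat z_{i\pi}$ the roles of the parities must be read from the second line of the table: there the terms with $j\equiv\pi$ vanish, and the two terms with $j\equiv\pi'$ are $\mp(\sinh U_i+C)(0,1,0)^T$, which cancel. This agrees with $\hat r^{i\pi}$ being constant. For the row of $z_{i\pi}$, the two terms with $j\equiv\pi$ add up to

$$U_i'\,\frac{(0,\ 1,\ \sinh U_i)^T}{\cosh^2U_i}=\frac{d}{d\tau}\,r^{i\pi}.$$

Thus $\gamma'=G(\gamma)$, and Lemma 2.2 applies. For $i\le N$, the first entry of $Qr^{i0}$ is $Y_i/\sqrt2$. We take these $N$ positions and absorb the factor $1/\sqrt2$ into $\rho$. ∎

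To pass from orbits to arbitrary sets, we use a theorem of Bournez and Pouly [2, Theorem 1.3].

THEOREM 2.5. *There is a fixed polynomial vector field $p$ with the following property. For all continuous $f:R\to R$ and $\varepsilon:R\to(0,\infty)$, some solution of $Z'=p(Z)$, defined on all of $R$, satisfies $|Z_1(t)-f(t)|\le\varepsilon(t)$ for every $t$.*

Our last result says that, for any fixed number of entries, the restriction that (2.2) places on the set of limit points is the only one.

THEOREM 2.6. *Let $N\ge1$.*

(i) *For every run on a linear system and every choice of $N$ positions, the set of limit points of $\{\Pi E_k\}$ is nonempty, compact and connected.*

(ii) *There are a single nonsingular matrix $A$, with at most three nonzero entries in each row, and $N$ positions in it, with the following property. For every nonempty compact connected set $\Omega\subset R^N$ and every $\delta>0$, there are $\rho>0$ and a $\delta$-run for which the set of limit points of $\{\Pi E_k\}$ is $\rho\Omega$.*

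*Proof.* By (2.2), the sequence $\{\Pi E_k\}$ is bounded and its increments tend to zero. Such a sequence cannot pass infinitely often between neighbourhoods of two separated compact sets without having a limit point outside both. This proves (i).

For (ii) we may scale $\Omega$ into the unit ball. Since $\Omega$ is compact and connected, for every integer $m\ge1$ it contains a finite chain that starts at any prescribed point, has consecutive distances below $1/m$, and is $1/m$-dense in $\Omega$. Join such chains end to end for $m=1,2,\dots$ and interpolate linearly. This gives a continuous curve $f(t)$ in the unit ball whose set of limit points as $t\to\infty$ is $\Omega$. We take $f$ constant for $t\le0$.

By Theorem 2.5, $N$ copies of the universal equation form a polynomial system $Z'=p(Z)$, depending only on $N$, with a solution whose $N$ designated coordinates $\hat Z$ satisfy $\|\hat Z(t)-f(t)\|\le\exp(-t)$.

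The other coordinates may be unbounded, so we compactify them. Put

$$w=(1+\|Z\|^2)^{-1},\qquad V=wZ,\qquad\tilde p(V,w)=w^Dp(V/w),$$

where $D$ is the degree of $p$. Then $\tilde p$ is a polynomial. The new time $\tau=\int_0^tw^{-D}$ maps $[0,\infty)$ increasingly onto itself, and

$$\frac{dw}{d\tau}=-2wV^T\tilde p,\qquad\frac{dV}{d\tau}=w\tilde p-2(V^T\tilde p)V,$$

while $d\hat Z/d\tau$ consists of the designated components of $\tilde p$. Thus $Y=(\hat Z,V,w)$ solves a polynomial system depending only on $N$, and $\|Y\|\le3$ for $\tau\ge0$.

Apply Theorem 2.4 with $K=3$, and keep the positions belonging to $\hat Z$. The function $\hat Z$ has a bounded derivative with respect to $\tau$, and the gaps between the times $\eta\log k$ tend to zero. Sampling at these times therefore loses no limit point, and the set of limit points of $\{\Pi E_k\}$ is $\rho\Omega$. ∎

Dividing $A$ and $B_0$ by $\rho$ leaves the iterates and the product $\|A^{-1}\|_F\|E_0\|_F$ unchanged, and it divides every $E_k$ by $\rho$. Hence a subset of $R^N$ is the set of limit points of $N$ entries of $B_k-A$, for some run on some linear system satisfying Lam's hypothesis, if and only if it is nonempty, compact and connected.

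---

1. G. P. ANDRADE, R. FRONGILLO & G. PILIOURAS, "Learning in matrix games can be arbitrarily complex," arXiv:2103.03405, 2021.

2. O. BOURNEZ & A. POULY, "A universal ordinary differential equation," *Log. Methods Comput. Sci.*, v. 16, 2020; arXiv:1702.08328.

3. L. BRENIG, "Complete factorisation and analytic solutions of generalized Lotka–Volterra equations," *Phys. Lett. A*, v. 133, 1988, pp. 378–382.

4. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.

5. C. G. BROYDEN, "The convergence of an algorithm for solving sparse nonlinear systems," *Math. Comp.*, v. 25, 1971, pp. 285–294.

6. D. M. GAY, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.

7. R.-P. GE & M. J. D. POWELL, "The convergence of variable metric matrices in unconstrained optimization," *Math. Programming*, v. 27, 1983, pp. 123–143.

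8. B. LAM, "On the convergence of a quasi-Newton method for sparse nonlinear systems," *Math. Comp.*, v. 32, 1978, pp. 447–451.

9. B. LIU, Z. WANG, Z. WEN, Y. YUAN & L. ZHANG, "On the nonconvergence of the DFP method," arXiv:2608.21708, 2026.

10. F. MANNEL, "Convergence properties of the Broyden-like method for mixed linear–nonlinear systems of equations," *Numer. Algorithms*, v. 88, 2021, pp. 853–881.

11. F. MANNEL, "On the convergence of Broyden's method and some accelerated schemes for singular problems," arXiv:2111.12393, 2021.

12. E. MARWIL, "Convergence results for Schubert's method for solving sparse nonlinear equations," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 588–604.

13. J. J. MORÉ & J. A. TRANGENSTEIN, "On the global convergence of Broyden's method," *Math. Comp.*, v. 30, 1976, pp. 523–540.

14. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.

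15. C. E. SHANNON, "Mathematical theory of the differential analyzer," *J. Math. and Phys.*, v. 20, 1941, pp. 337–354.

16. J. STOER, "The convergence of matrices generated by rank-2 methods from the restricted β-class of Broyden," *Numer. Math.*, v. 44, 1984, pp. 37–52.

17. F. TAKENS, "Forced oscillations and bifurcations," *Comm. Math. Inst. Rijksuniv. Utrecht*, v. 3, 1974, pp. 1–59.
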